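\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Zk}{\mathring{\mathbb Z}^k}
\newcommand{\U}{\mathcal U}

\begin{document}
\title{A short proof of the sharp selection boundary\\ in sparse nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables is observed in Gaussian white noise of intensity $\eps$. It is a sparse sum of smooth components, each involving at most $s$ variables, and the task is to tell which components are present. Stepanova and Turcicova found the sharp boundary for doing so exactly, together with an adaptive selector that attains it. We give a short proof of both halves of their result, for fixed and growing $s$ at once. Under their growth condition there are only $\eps^{-o(1)}$ candidate components, whereas the relevant statistics are normal up to an error of order $\eps^{\gamma}$, $\gamma>0$. The Berry--Esseen inequality therefore suffices, and neither large deviation estimates nor sharp asymptotics of an extreme problem are needed. The proof also removes two conditions on $s$ and shows that, below the boundary, the minimax probability of wrong recovery tends to one.

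\textit{2020MSC}: Primary: 62G08, Secondary: 62G20
\end{abstract}

\section{Introduction}
When a signal depends on many variables, a basic question is which variables and interactions actually enter it. We consider this question in the model
\begin{equation}\label{model}
dX_\eps(\mathbf t)=f(\mathbf t)\,d\mathbf t+\eps\,dW(\mathbf t),\qquad \mathbf t\in[0,1]^d,
\end{equation}
where $dW$ is Gaussian white noise and $\eps\to0$. Our purpose is to give a simple, self-contained proof of the main result of Stepanova and Turcicova (2024), which is stated there as Theorems 1--4. We refer to that article as ST.

\subsection{Sparsity conditions}
Let $\U_k$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and put $N_k=\binom dk$ and $L_k=\log N_k$. The signal is
\[
f(\mathbf t)=\sum_{k=1}^s\sum_{u\in\U_k}\eta_uf_u(\mathbf t_u),\qquad \eta_u\in\{0,1\},
\]
where $\mathbf t_u=(t_j)_{j\in u}$ and $f_u$ integrates to zero in each argument. We call $u$ \emph{active} if $\eta_u=1$. Throughout, $d=d_\eps$ and $s=s_\eps$ satisfy
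\begin{equation}\label{growth}
d\to\infty,\qquad 1\le s\le d/2,\qquad L_s=o(\log\eps^{-1}).
\end{equation}
This covers both regimes of ST, namely $s$ fixed, and $s\to\infty$ with $s=o(d)$. Unless stated otherwise, limits are taken as $\eps\to0$ and are uniform in $1\le k\le s$. Since $N_k\ge(d/k)^k$, condition (\ref{growth}) gives
\begin{equation}\label{few}
\max(d,2^k)\le N_k\le N_s=\eps^{-o(1)}.
\end{equation}

For a fixed sparsity index $\beta\in(0,1)$, the class $\mathcal H$ consists of all $\eta=(\eta_u)$ with $N_k^{1-\beta}(1+o(1))$ active sets in $\U_k$ for every $k\le s$. How the $o(1)$ term is specified will not matter. The permitted numbers of active sets in $\U_k$ may form any nonempty set of integers in $[\frac12N_k^{1-\beta},2N_k^{1-\beta}]$.

\subsection{Regularity conditions}
For $u\in\U_k$, let $\theta_u=(\theta_{u,\ell})$ be the coefficients of $f_u$ in the tensor product trigonometric basis. They are indexed by $\ell=(l_1,\dots,l_k)\in\Zk=(\mathbb Z\setminus\{0\})^k$. Fix $\sigma>0$ and put $c_\ell=(2\pi|\ell|)^\sigma$, where $|\ell|$ is the Euclidean norm. We require $\theta_u\in\Theta_k(r_k)$, where
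\[
\Theta_k(r)=\Big\{(\theta_\ell)_{\ell\in\Zk}:\ \sum_\ell c_\ell^2\theta_\ell^2\le1,\ \sum_\ell\theta_\ell^2\ge r^2\Big\}.
\]
The radii $r_k=r_{\eps,k}>0$ are such that these sets are nonempty. We write $\Theta$ for the set of all such $\theta=(\theta_u)$. The strength of a component is measured by
\[
a_k(r)=\Big(\frac1{2\eps^4}\inf_{\Theta_k(r)}\sum_\ell\theta_\ell^4\Big)^{1/2},
\]
which is denoted by $a_{\eps,u_k}(r)$ in ST.

\subsection{Problem statement in the sequence space model}
Taking Fourier coefficients turns (\ref{model}) into the equivalent model
\begin{equation}\label{seq}
X_{u,\ell}=\eta_u\theta_{u,\ell}+\eps\xi_{u,\ell},\qquad \ell\in\Zk,\quad u\in\U_k,\quad 1\le k\le s,
\end{equation}
with independent standard normal $\xi_{u,\ell}$. A \emph{selector} $\tilde\eta=(\tilde\eta_u)$ is any measurable function of all the observations with entries in $\{0,1\}$. Its maximum Hamming risk is
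\[
R(\tilde\eta)=\sup_{\eta\in\mathcal H}\,\sup_{\theta\in\Theta}\ \E_{\theta,\eta}\sum_{k=1}^s\sum_{u\in\U_k}|\tilde\eta_u-\eta_u|,
\]
and it is called \emph{exact} if $R(\tilde\eta)\to0$. The problem is to decide when an exact selector exists.

\subsection{Summary of the main results}
The answer depends on
\[
\rho_\eps=\min_{1\le k\le s}\frac{a_k(r_k)}{\sqrt{2L_k}}.
\]
If $\liminf\rho_\eps>1+\sqrt{1-\beta}$, the selector of ST, which uses neither $\beta$ nor the radii, is exact. This is Theorem~\ref{upper} below, and it contains Theorems 1 and 2 of ST. If $\limsup\rho_\eps<1+\sqrt{1-\beta}$, no selector is exact. This is Theorem~\ref{lower}, and it contains Theorems 3 and 4 of ST. Both follow from one elementary lemma and the classical Berry--Esseen inequality.

\subsection{Previous results}
The boundary was obtained by Ingster and Stepanova (2014) for additive signals, by Stepanova and Turcicova (2025) for components of a single order $k$, and by ST in the present setting. For the Gaussian vector model, see Butucea et al.\ (2018) and Gao and Stoev (2020).

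The upper bound in ST uses sharp asymptotics for $a_k(r)$ and its extreme sequence, which go back to Ingster and Suslina (2005) and are treated separately for fixed and growing $k$. These are combined with exponential bounds of the type proved by Gayraud and Ingster (2012), and with a division of the alternatives into two cases. The lower bound in ST is a reduction to Theorems 3.2 and 3.4 of Stepanova and Turcicova (2025). We use none of these results.

Several ideas below are taken from earlier work, although we prove what we need. The shape of the extreme sequence, its saddle point property, the prior with random signs, and the asymptotic normality of the resulting statistics are standard in minimax testing; see Ermakov (1990) and Ingster and Suslina (2003). Obtaining a lower bound by comparing the smallest active likelihood ratio with the largest inactive one is the method of Gao and Stoev (2020) and Butucea et al.\ (2023, Section 2). What we add is that a crude count of lattice points already gives normal approximation at a rate polynomial in $\eps$, uniformly in $k$, and that under (\ref{growth}) this rate settles both bounds.

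\section{Construction of adaptive selector}
We work with the variables $v_\ell=\theta_\ell^2/\eps^2$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $l_2(\Zk)$. Then
\begin{equation}\label{extreme}
2a_k^2(r)=\inf_{v\in V_k(r)}\|v\|^2,\qquad
V_k(r)=\Big\{v\ge0:\ \sum_\ell c_\ell^2v_\ell\le\eps^{-2},\ \sum_\ell v_\ell\ge r^2\eps^{-2}\Big\}.
\end{equation}
Rescaling $v$ shows that $a_k(r)\le(r/r')^2a_k(r')$ for $r<r'$. Thus $a_k$ is nondecreasing and takes each positive value at most once. Put $\gamma=1/(2\sigma+2)$.

\begin{lemma}\label{flat}
For all small $\eps$, all $k\le s$ and all $a\in[1,3\sqrt{L_k}]$, there is a unique $r^*$ with $a_k(r^*)=a$. For $r=r^*$, problem {\rm(\ref{extreme})} has a unique minimizer $v^*$. It has finite support and satisfies
\begin{equation}\label{props}
\langle v^*,v\rangle\ge\|v^*\|^2=2a^2\quad\text{for all }v\in V_k(r^*),\qquad\qquad \max_\ell v^*_\ell\le\eps^\gamma .
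\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Write $c_\ell^2=b\,x_\ell^{2\sigma}$, where $b=(4\pi^2k)^\sigma$ and $x_\ell=|\ell|/\sqrt k\ge1$. By (\ref{few}), the numbers $a$, $b$ and $C^k$, for any constant $C\geq 1$, are all $\eps^{-o(1)}$. For $x>1$ define
\[
v^x_\ell=A\big(1-(x_\ell/x)^{2\sigma}\big)_+,\qquad\text{with $A=A(x)$ chosen so that }\sum_\ell c_\ell^2v_\ell^x=\eps^{-2}.
\]
The norm $\|v^x\|$ is continuous in $x$. For $x$ near $1$, the sequence $v^x$ is constant on $\{-1,1\}^k$ and zero elsewhere, so $\|v^x\|=\eps^{-2}b^{-1}2^{-k/2}>\sqrt2\,a$. As $x\to\infty$ with $\eps$ fixed, $A\to0$, and hence $\|v^x\|^2\le A\sum_\ell v_\ell^x\le A\eps^{-2}\to0$. We may therefore choose $x$ with $\|v^x\|^2=2a^2$. Set $v^*=v^x$ and $(r^*)^2=\eps^2\sum_\ell v^*_\ell$, so that $v^*\in V_k(r^*)$. For every $v\in V_k(r^*)$,
\[
\langle v^*,v\rangle\ \ge\ A\sum_\ell\Big(1-\frac{c_\ell^2}{bx^{2\sigma}}\Big)v_\ell\ \ge\ \frac A{\eps^2}\Big((r^*)^2-\frac1{bx^{2\sigma}}\Big),
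\]
with equality throughout when $v=v^*$. This proves the first part of (\ref{props}). It follows that $\|v\|^2\ge\|v^*\|^2+\|v-v^*\|^2$ on $V_k(r^*)$, so $v^*$ is the unique minimizer and $a_k(r^*)=a$.

Since $v^*_\ell\le A$, it remains to bound $A$. For $y\ge1$, the number $J(y)$ of points $\ell\in\Zk$ with $x_\ell\le y$ satisfies
\[
y^k\le(2\lfloor y\rfloor)^k\le J(y)\le2^k\binom{\lfloor ky\rfloor}{k}\le(2ey)^k,
\]
because $\max_j|l_j|\le y$ implies $x_\ell\le y$, which in turn implies $\sum_j|l_j|\le ky$. The upper estimate gives
\[
\eps^{-2}=\sum_\ell c_\ell^2v_\ell^*\le bx^{2\sigma}J(x)\|v^*\|\le\eps^{-o(1)}x^{(2\sigma+1)k}.
\]
Hence $(x/2)^k\ge\eps^{-2/(2\sigma+1)+o(1)}$, and in particular $x>2$. The lower estimate, with $y=x/2$, gives
\[
2a^2=\|v^*\|^2\ge A^2(1-4^{-\sigma})^2(x/2)^k .
\]
Thus $A\le\eps^{1/(2\sigma+1)-o(1)}\le\eps^\gamma$ for small $\eps$. \qed

\bigskip
We can now define the selector of ST. Take grid steps $\Delta_k>0$, put $M_k=\lfloor1/\Delta_k\rfloor$, and take $\delta=\delta_\eps>0$, subject to
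\begin{equation}\label{tuning}
\Delta_k\to0,\qquad\log M_k=o(L_k),\qquad\delta\to0,\qquad\delta\log d\to\infty .
\end{equation}
(In ST, $\delta$ is written $\epsilon$, and the first condition is expressed by calling $\Delta_k$ small.) For $1\le m\le M_k$, apply Lemma~\ref{flat} with
\[
a=a_{k,m}=\big(1+\sqrt{1-m\Delta_k}\big)\sqrt{2L_k},
\]
and let $\omega=\omega^{k,m}=v^*/(2a)$. For $u\in\U_k$ set
\begin{equation}\label{selector}
S_{u,m}=\sum_\ell\omega_\ell\big((X_{u,\ell}/\eps)^2-1\big),\qquad
\hat\eta_u=\mathbf 1\Big(\max_{1\le m\le M_k}S_{u,m}>t_k\Big),
\end{equation}
where $t_k=\sqrt{(2+\delta)\log(N_kM_k)}$.

Let $\Phi$ be the standard normal distribution function. We use the Berry--Esseen inequality (Feller (1971), Section XVI.5): if $Y=\sum_jY_j$ is a finite sum of independent random variables with finite third moments, and $\var Y=B^2>0$, then
\begin{equation}\label{BE}
\sup_t\big|\Prob(Y-\E Y\le Bt)-\Phi(t)\big|\le C_0B^{-3}\sum_j\E|Y_j-\E Y_j|^3,
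\end{equation}
where $C_0$ is an absolute constant. In our applications the right-hand side is $O(\eps^\gamma)$, which by (\ref{few}) is eventually smaller than any fixed power of $1/N_k$. Recall that $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$ and $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$. Consequently, for every fixed $p>0$,
\begin{equation}\label{tail}
\Phi\big(-(p+o(1))\sqrt{2L_k}\big)+O(\eps^\gamma)=N_k^{-p^2+o(1)}.
\end{equation}

\section{Main results}
In both theorems, $\beta\in(0,1)$ and $\sigma>0$ are fixed, while $s$ may be fixed or growing.

\subsection{Upper bound on the maximum risk of $\hat\eta$}

\begin{theorem}\label{upper}
Assume {\rm(\ref{growth})} and $\liminf_{\eps\to0}\rho_\eps>1+\sqrt{1-\beta}$. Then the selector given by {\rm(\ref{tuning})} and {\rm(\ref{selector})} satisfies $R(\hat\eta)\to0$.
\end{theorem}

\noindent\textbf{Proof.}
We have $N_k\ge d^{k/2}$ for $k\le\sqrt d$ and $N_k\ge2^{\sqrt d}$ for $\sqrt d<k\le s$. Since $\delta\log d\to\infty$,
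\begin{equation}\label{sum}
\sum_{k=1}^sN_k^{-\delta/2}\le\sum_{k\ge1}d^{-\delta k/4}+d\,2^{-\delta\sqrt d/2}\to0 .
\end{equation}
Let $S^0_{u,m}=\sum_\ell\omega_\ell(\xi_{u,\ell}^2-1)$. By (\ref{props}), $\sum_\ell\omega_\ell^2=1/2$ and $\max_\ell\omega_\ell\le\eps^\gamma$. So $S^0_{u,m}$ has mean $0$ and variance $1$, and $\sum_\ell\omega_\ell^3\le\eps^\gamma$. Then (\ref{BE}) gives, uniformly in $u$ and $m$,
\begin{equation}\label{null}
\sup_t|\Prob(S^0_{u,m}\le t)-\Phi(t)|=O(\eps^\gamma).
\end{equation}

If $u$ is inactive, then $S_{u,m}=S^0_{u,m}$. Hence the expected number of inactive sets that are selected is at most
\[
\sum_{k=1}^sN_kM_k\big(e^{-t_k^2/2}+O(\eps^\gamma)\big)\le\sum_{k=1}^sN_k^{-\delta/2}+\eps^{\gamma-o(1)}\to0 .
\]

Now let $u\in\U_k$ be active. Fix $\beta'\in(0,\beta)$ with $1+\sqrt{1-\beta'}<\liminf\rho_\eps$, and take $m=\lceil\beta'/\Delta_k\rceil$ and $a=a_{k,m}$. Since $m\Delta_k\to\beta'$, for small $\eps$ we have $m\le M_k$ and $a<a_k(r_k)$. The radius $r^*$ corresponding to $a$ is thus less than $r_k$, so $v=(\theta_{u,\ell}^2/\eps^2)_\ell$ belongs to $V_k(r^*)$. Expanding the squares and using (\ref{props}), we get
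\[
S_{u,m}=S^0_{u,m}+\mu+Z,\qquad \mu=\langle\omega,v\rangle\ge a,\qquad Z=\frac2\eps\sum_\ell\omega_\ell\theta_{u,\ell}\xi_{u,\ell}.
\]
Here $\E Z^2=4\sum_\ell\omega_\ell^2v_\ell\le4\eps^\gamma\mu$, so $\Prob(Z<-\sqrt\mu)\le4\eps^\gamma$ by Chebyshev's inequality. Moreover, since $\mu\ge a\ge1$ and $t_k\sim\sqrt{2L_k}$,
\[
\mu-\sqrt\mu-t_k\ \ge\ a-\sqrt a-t_k=\big(\sqrt{1-\beta'}+o(1)\big)\sqrt{2L_k}.
\]
By (\ref{null}) and (\ref{tail}), uniformly in $\theta_u\in\Theta_k(r_k)$,
\[
\Prob(\hat\eta_u=0)\le\Prob\big(S^0_{u,m}\le-(a-\sqrt a-t_k)\big)+4\eps^\gamma=N_k^{-(1-\beta')+o(1)}.
\]
The expected number of active sets that are missed is therefore at most $\sum_{k\le s}2N_k^{\beta'-\beta+o(1)}$. Since $\beta'<\beta$ and $\delta\to0$, this tends to zero by (\ref{sum}). \qed

\subsection{Lower bound on the minimax risk}

\begin{theorem}\label{lower}
Assume {\rm(\ref{growth})} and $\limsup_{\eps\to0}\rho_\eps<1+\sqrt{1-\beta}$. Then
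\[
\lim_{\eps\to0}\ \inf_{\tilde\eta}\,\sup_{\eta\in\mathcal H}\,\sup_{\theta\in\Theta}\ \Prob_{\theta,\eta}(\tilde\eta\ne\eta)=1,
\]
with the infimum over all selectors in model {\rm(\ref{seq})}. In particular, $\liminf_{\eps\to0}\inf_{\tilde\eta}R(\tilde\eta)\ge1$.
\end{theorem}

\noindent\textbf{Proof.}
Fix $p\in(0,1)$ and $q\in(0,\sqrt{1-\beta})$ with $p+q>\limsup\rho_\eps$. Let $k=k_\eps$ attain the minimum defining $\rho_\eps$, and write $N=N_k$, $L=L_k$. Apply Lemma~\ref{flat} with $a=(p+q)\sqrt{2L}$. For small $\eps$ we have $a>a_k(r_k)$, so $r^*>r_k$ and $v^*\in V_k(r_k)$.

Consider the following prior. Fix admissible values of all parameters of orders other than $k$, and fix a permitted number $n$ of active sets in $\U_k$. Draw the family $T$ of active sets uniformly from the $n$-element subfamilies of $\U_k$. For $u\in\U_k$ put $\theta_{u,\ell}=\pm\eps\sqrt{v_\ell^*}$, with independent fair signs. This prior is supported on $\mathcal H\times\Theta$. After averaging over the signs, the likelihood of $T$, relative to the law with no active set in $\U_k$, is
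\[
\prod_{u\in T}\prod_\ell e^{-v_\ell^*/2}\cosh\big(\sqrt{v_\ell^*}\,X_{u,\ell}/\eps\big)\ \propto\ \exp\Big(\sum_{u\in T}\Lambda_u\Big),
\qquad \Lambda_u=\sum_\ell g\big(\sqrt{v_\ell^*}\,X_{u,\ell}/\eps\big),
\]
where $g=\log\cosh$. The Bayes probability of recovering $T$ is maximized by the posterior mode, which picks the $n$ largest $\Lambda_u$. For any real $\tau$, this rule can succeed only if all active $\Lambda_u$ exceed $\tau$ or no inactive $\Lambda_u$ does. Given $T$, the $\Lambda_u$ are independent. As $g$ is even, $\Lambda_u$ is distributed as
\[
\Lambda^{(i)}=\sum_\ell g\big(iv_\ell^*+\sqrt{v^*_\ell}\,\xi_\ell\big)\qquad\text{when }\eta_u=i\in\{0,1\},
\]
with independent standard normal $\xi_\ell$. So under the prior every selector satisfies
\begin{equation}\label{bayes}
\Prob(\tilde\eta=\eta)\le\Prob(\Lambda^{(1)}>\tau)^n+\Prob(\Lambda^{(0)}\le\tau)^{N-n}.
\end{equation}

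We need the first three moments of $\Lambda^{(i)}$. Let $\xi$ be standard normal and $0<h\le1$. Since $g''\le1$, we have $g(y+h)\le g(y)+hg'(y)+h^2/2$. Since $g'$ is odd, it follows that $\E g(h+\sqrt h\,\xi)\le\E g(\sqrt h\,\xi)+h^2/2$. Summing over $h=v_\ell^*$ gives
\begin{equation}\label{gap}
\E\Lambda^{(1)}-\E\Lambda^{(0)}\le\|v^*\|^2/2=a^2 .
\end{equation}
Next, $0\le g(y)\le y^2/2$, and $g(y)\sim y^2/2$ as $y\to0$. Thus $h^{-1}g(ih+\sqrt h\,\xi)$ lies between $0$ and $(1+|\xi|)^2/2$ and tends to $\xi^2/2$ as $h\to0$. By dominated convergence, $g(ih+\sqrt h\,\xi)$ has variance $(1+o(1))h^2/2$ and third absolute central moment $O(h^3)$ as $h\to0$. In view of (\ref{props}), $\var\Lambda^{(i)}\sim a^2$, and the right-hand side of (\ref{BE}) for $\Lambda^{(i)}$ is $O(a^{-3}\sum_\ell(v^*_\ell)^3)=O(\eps^\gamma)$.

Take $\tau=\E\Lambda^{(0)}+pa\sqrt{2L}$. Then $\tau\ge\E\Lambda^{(1)}-qa\sqrt{2L}$ by (\ref{gap}), so (\ref{BE}) and (\ref{tail}) yield
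\[
\Prob(\Lambda^{(0)}>\tau)=N^{-p^2+o(1)},\qquad\Prob(\Lambda^{(1)}\le\tau)\ge N^{-q^2+o(1)}.
\]
Since $n\ge N^{1-\beta}/2$ and $N-n\sim N$, the right-hand side of (\ref{bayes}) is at most
\[
\exp\big(-N^{1-\beta-q^2+o(1)}\big)+\exp\big(-N^{1-p^2+o(1)}\big)\to0 .
\]
This proves the first assertion. The second follows because the Hamming loss is at least $1$ whenever $\tilde\eta\ne\eta$. \qed

\section{Discussion}
ST remark that $a_k(r_k)$ plays the part of the mean in a Gaussian vector model. The proofs above rest directly on this analogy. After centering and scaling, the $\Lambda_u$ have normal distribution functions up to an error much smaller than $1/N_k$, and the active ones are shifted by at most $a(1+o(1))$. The largest inactive value is about $\sqrt{2L_k}$, and the smallest active value lies about $\sqrt{2(1-\beta)L_k}$ below its mean. The boundary is the sum of these two numbers. Any positive exponent $\gamma$ would do, which is why a lattice count that is accurate only up to a factor $C^k$ is enough.

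The statements are somewhat stronger than those of ST. For growing $s$, we need neither $\log\log d=o(s)$ nor $\log s=o(\delta\log d)$, so one choice of threshold serves all $s\le d/2$. In the lower bound, the probability of error tends to one, even when the numbers of active sets are known and each $\tilde\eta_u$ may depend on all the data.

\section{Concluding remarks}
The Sobolev constraint enters only through Lemma~\ref{flat}, so both theorems hold for any other family of ellipsoids for which that lemma is true with some $\gamma>0$. The condition $\log\binom ds=o(\log\eps^{-1})$, which is a hypothesis of all four theorems of ST, is what makes normal approximation sufficient. For $s=1$, exact recovery has also been studied when $\log d$ grows like a power of $1/\eps$ (Ingster and Stepanova (2014); see also Butucea and Stepanova (2017)). The tail probabilities that matter there are smaller than the Berry--Esseen error, and our argument does not cover that range.

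\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51, 312--333.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11, 2321--2357.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2605--2638.

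Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. \emph{Electron. J. Stat.} 6, 1409--1448.

Ingster, Yu. I. and Stepanova, N. A. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199, 184--201.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Lecture Notes in Statistics 169. Springer, New York.

Ingster, Yu. I. and Suslina, I. A. (2005). On estimation and detection of smooth function of many variables. \emph{Math. Methods Statist.} 14, 299--331.

Stepanova, N. and Turcicova, M. (2024). Adaptive exact recovery in sparse nonparametric models. arXiv preprint, November 2024.

Stepanova, N. and Turcicova, M. (2025). Exact variable selection in sparse nonparametric models. Preprint version: arXiv:2310.07677.

\endgroup
\end{document}
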